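\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,dsfont}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sat}{sat}
\newcommand{\one}{\mathds{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{exmp}{Example}[section]

\title{\LARGE \bf Limits of continuous local flow constraints for PI control of distribution networks with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei and van der Schaft kept the storages of a PI-controlled distribution network nonnegative, without losing consensus, by throttling the flows discontinuously. We ask whether the throttling can be continuous and local. We consider identical quadratic storage functions, a common ratio of proportional to integral gain, no in/outflows, and memoryless rules that leave the integrators unchanged. A rule is called transparent if, while all storages are positive, it closes no edge and lets small flows pass. For every gain ratio and every finite communication radius, we prove that no continuous transparent rule makes consensus globally asymptotically stable on all weighted networks of maximum degree three. Any two of continuity, locality and transparency can be achieved. We also characterize the monotone, locally Lipschitz, piecewise smooth laws that read only the upstream storage and the demanded flow: such a law works on every network if and only if it is a product of a function of each.
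\end{abstract}

\section{INTRODUCTION}

A distribution network stores a commodity at the vertices of a graph and moves it along the edges. Proportional-integral (PI) controllers on the edges equalize the storages \cite{WS13}, but during the transient they may ask an empty vertex to deliver. Wei and van der Schaft \cite{WS14} resolved this by time-varying flow constraints, which act only at empty vertices and preserve convergence on every weakly connected graph.

Their constraints are discontinuous in the state, and are computed jointly over clusters of empty vertices of any size. It is natural to look for constraints that vary continuously and are computed from nearby data. This paper determines what such an improvement costs. We work with identical quadratic storage functions, a common gain ratio $r$ and no in/outflows. The rules we consider are memoryless, can only reduce the demanded flows, and do not alter the integrators. A rule \emph{balances} a network if consensus is stable and attracts all solutions, whatever the initial integrator states.

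Our main result, Theorem \ref{lower}, is a lower bound on communication. Suppose that a continuous rule is \emph{transparent}: while all storages are positive, it closes no edge and lets small flows pass. If it has a finite communication radius, then it fails to balance some weighted network of maximum degree three. This holds for every $r$, and needs no smoothness or monotonicity.

None of the three hypotheses can be dropped. Without continuity, the argument of \cite{WS14} gives a local transparent rule. Without locality, we give a Lipschitz transparent rule (Theorem \ref{global}). Without transparency, we obtain an exact answer for monotone, locally Lipschitz, piecewise smooth laws of the upstream storage and the demand: they balance all networks if and only if they have product form (Theorem \ref{product}). In particular, multiplying the demand by $\min\{x_i,1\}$ always works, while clipping it at $Kx_i$ fails on some network for every $K$.

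Among earlier papers, \cite{WS14} is the closest. Storage constraints are met in \cite{BMU} by a discontinuous controller without integral action. Flow and input constraints are treated with integral action in \cite{WS13,TSD}, and Remark 4 of \cite{TSD} leaves nonnegativity of the storages for future work. The anti-windup scheme of \cite{SPR} modifies the integrators, which we do not allow. Our rules are safety filters in the sense of \cite{Ames}. Particular filters are known to create limit cycles \cite{MCDC}, and \cite{MMA} gives stability tests for the quadratic programming filter on a given linear system. Theorem \ref{lower} concerns all filters with a given information pattern. Finally, \cite{TBS} shows that linear second-order consensus can lose stability on growing directed graphs. The necessity part of Theorem \ref{product} is a similar effect, although here the unthrottled system is stable on every graph.

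The paper is organized as follows. Section \ref{prelim} fixes notation and Section \ref{model} gives the model. Section \ref{review} recalls the discontinuous case. Section \ref{problem} states the problem and introduces the continuous rules. The networks used in the lower bound are designed in Section \ref{design}. The three theorems are proved in Section \ref{analysis}, and Section \ref{concl} concludes.

\section{Preliminaries and notations}\label{prelim}

A \emph{network} is a weakly connected directed graph with $n$ vertices, $m$ edges and edge weights $w_e>0$. Parallel edges are allowed and self-loops are not. The tail and head of $e$ are $e^-$ and $e^+$, and the incidence matrix $B$ is defined by $(B^Tx)_e=x_{e^+}-x_{e^-}$. Degrees, distances and cycles ignore orientation unless they are called directed.

The \emph{$k$-neighborhood} $N_k(e)$ is the subgraph formed by the edges that have an endpoint within distance $k$ of an endpoint of $e$. If all degrees are at most three, it has fewer than $2^{k+3}$ edges.

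We use three standard facts.
\begin{itemize}
\item[(F1)] Every $f\in\ker B$ is a positive combination of simple cycles, each of which traverses its edges in the direction of $f$ \cite{Rock}.
\item[(F2)] For a fixed matrix $C$, the Euclidean projection of $\mu$ onto $\{f\mid Cf\le b\}$ is Lipschitz in $(\mu,b)$ on the set where this polyhedron is nonempty \cite{Yen}.
\item[(F3)] Let an equilibrium of a $C^1$ vector field have an eigenvalue with positive real part. Then the solutions that stay in a small neighborhood of it lie on a Lipschitz graph of positive codimension \cite{Shub}.
\end{itemize}

\noindent{\bf Notation}: $W$ is the diagonal matrix of weights, $|\zeta|_W^2=\zeta^TW\zeta$, and $\one$ is the all-ones vector. Vector inequalities hold entrywise. The point of $[a,b]$ nearest to $v$ is $\sat(v;a,b)$.

\section{A network model with throttled PI controller}\label{model}

Fix $r>0$ throughout. We study the system of \cite{WS14} with Hamiltonians $\frac12|x|^2$ and $\frac12|\eta|_W^2$, proportional gain $rW$ and lower bound zero:
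\begin{equation}\label{sys}
\begin{aligned}
\dot x&=Bf(x,\mu), &\qquad \zeta&=B^Tx,\\
\dot\eta&=\zeta, & \mu&=-W(\eta+r\zeta).
\end{aligned}
\end{equation}
We call $\mu_e$ the \emph{demand} and $f_e$ the \emph{flow}. The \emph{source} of $e$ is $e^-$ if $\mu_e\ge0$, and $e^+$ otherwise. The edge is \emph{throttled} if $f_e\ne\mu_e$.

\begin{definition}
A \emph{rule} assigns to every network a map $f:[0,\infty)^n\times\mathbb R^m\to\mathbb R^m$ such that each $f_e$ lies between $0$ and $\mu_e$, and $(Bf)_i\ge0$ whenever $x_i=0$. It is \emph{continuous} if each of these maps is.
\end{definition}

Thus $f_e=\sat(\mu_e;-|f_e|,|f_e|)$, so a rule is a choice of state-dependent flow constraints. For a continuous rule, Nagumo's theorem gives solutions with $x\ge0$. They exist for all $t\ge0$, because $x$ is bounded and $\eta$ grows at most linearly. We do not assume that they are unique.

Every solution stays in a \emph{leaf}
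\[
\mathcal S(\alpha,\eta_0)=\{x\ge0,\ \one^Tx=n\alpha,\ \eta\in\eta_0+\im B^T\}.
\]
The equilibria in a leaf form its load balancing set
\[
\mathcal E_{\rm tot}=\{(x,\eta)\in\mathcal S(\alpha,\eta_0)\mid x=\alpha\one,\ Bf=0\}.
\]

\begin{definition}
A rule \emph{balances} a network if, in every leaf with $\alpha>0$, the set $\mathcal E_{\rm tot}$ is nonempty, is Lyapunov stable relative to the leaf, and attracts every solution.
\end{definition}

There is exactly one $\bar\eta\in\eta_0+\im B^T$ with $BW\bar\eta=0$. We write $\tilde x=x-\alpha\one$ and $\tilde\eta=\eta-\bar\eta$.

\section{Review of the discontinuous case}\label{review}

The dissipation estimate of \cite{WS14} uses only that a throttled edge has an empty source. It therefore applies to the \emph{relay rule}, which sets $f_e=\mu_e$ if the source of $e$ has positive storage and $f_e=0$ otherwise.

\begin{proposition}\label{relay}
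(essentially \cite{WS14}) With solutions in the sense of Filippov, the relay rule keeps $x\ge0$ and balances every network.
\end{proposition}

\begin{proof}
We have $\dot x_i\ge0$ when $x_i<0$, so $x\ge0$ is preserved. Along a Filippov solution, $f_e$ lies between $0$ and $\mu_e$ and equals $\mu_e$ unless the source is empty. Hence $\zeta^T(f-\mu)\le0$, and $V=\frac12|\tilde x|^2+\frac12|\tilde\eta|_W^2$ satisfies
\[
\dot V=\zeta^T(f-\mu)-r|\zeta|_W^2\le-r|\zeta|_W^2 .
\]
This gives stability, and $\zeta\to0$ by Barbalat's lemma. All storages are then eventually positive. From that time on the system is linear, and LaSalle's principle gives $\tilde\eta\to0$.
\end{proof}

\section{Continuous rules maintaining nonnegative storages}\label{problem}

\begin{exmp}[Hydraulic network]
Let the vertices be identical tanks and the edges be pipes with pumps. The relay rule stops a pump at the instant its tank runs dry, and chatters while the demand exceeds the supply. One would prefer to slow the pump down gradually, using measurements from nearby tanks and pipes. One would also prefer not to interfere where the flows are small compared with the available water.
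\end{exmp}

The next definition makes the last two wishes precise. The notion of locality is modeled on that of distributed computing \cite{Linial}.

\begin{definition}\label{axioms}
A rule is \emph{local} if, for some $k\ge0$, the flow $f_e$ is determined by the isomorphism class of $N_k(e)$, with $e$ marked and with its weights, storages and demands. The dependence is the same in all networks.

A rule is \emph{transparent} if there are $k\ge0$ and a nondecreasing $\phi:(0,\infty)\to(0,\infty)$ such that, in every network and whenever $\min_ix_i>0$,
\begin{itemize}
\item[(T1)] $\mu_e\ne0$ implies $f_e\ne0$;
\item[(T2)] $\sum_{e'\in N_k(e)}|f_{e'}|<\phi(\min_ix_i)$ implies $f_e=\mu_e$.
\end{itemize}
\end{definition}

Both properties persist when $k$ is increased, so we use a common $k$. The function $\phi$ may be arbitrarily small. The relay rule is local and transparent. Our problem is whether a continuous, local and transparent rule can balance every network.

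\begin{exmp}[Hydraulic network continued]\label{rounds}
A natural candidate is a continuous, truncated version of the proportional rationing in \cite{WS14}. Fix $K>0$ and start from zero flows. In each round, tank $i$ gets a budget equal to $Kx_i$ plus its inflow from the previous round. If its outgoing demands exceed the budget, it scales them down proportionally. Stop after a fixed positive number of rounds. The flows do not decrease in magnitude from round to round, so $Bf\ge-Kx$. This rule is continuous and local, and it is transparent with $\phi(s)=Ks$.
\end{exmp}

The simplest local rules use only the upstream storage.

\begin{definition}\label{valve}
A \emph{valve law} is a locally Lipschitz function $F:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each variable, is $C^1$ outside a closed null set, and satisfies $F(0,v)=0$ and $0<F(s,v)\le v$ for $s,v>0$. Its rule is
\[
f_e=\begin{cases}F(x_{e^-},\mu_e)&\text{if }\mu_e\ge0,\\ -F(x_{e^+},-\mu_e)&\text{if }\mu_e<0.\end{cases}
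\]
\end{definition}

At the other extreme, one can keep a network-wide optimization problem as in \cite{WS14}, and impose the barrier inequality of \cite{Ames}. For $K>0$ let
\[
\underline f_e=\sat\Big(\mu_e;-\frac{Kx_{e^+}}{\deg e^+},\frac{Kx_{e^-}}{\deg e^-}\Big).
\]
The \emph{barrier rule} is the solution of
\begin{equation}\label{qp}
\begin{aligned}
\min_f\ &|f-\mu|^2\\
\text{s.t. }&Bf+Kx\ge0,\\
&f_e\text{ lies between }\underline f_e\text{ and }\mu_e\text{ for all }e.
\end{aligned}
\end{equation}
The point $\underline f$ is feasible, so this rule is well defined.

\section{The design of the test networks}\label{design}

In this section we fix a continuous, local and transparent rule, with $k$ and $\phi$ as in Definition \ref{axioms}.

The idea is as follows. The rule cannot push a sizeable flow through a long, almost empty pipe. The integrators around such a pipe therefore settle at values that depend on the mean storage. When the mean changes slowly, the storage lags behind it at some vertices and leads it at others. A connection made at the former vertices feels negative damping, and one made at the latter feels positive damping.

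Let $\ell\ge2k+3$ and let $q\ge32$ be a power of two. The \emph{loop} $\mathcal L(\ell,q)$ has unit weights and consists of
\begin{itemize}
\item a directed path with $\ell$ edges, called the \emph{neck};
\item a complete binary tree with $q$ terminal vertices, rooted at the end of the neck and directed away from it;
\item a mirror copy of this tree, rooted at the start of the neck and directed towards it;
\item $q$ directed paths with $q\ell$ edges each, called the \emph{branches}, from the terminal vertices of the first tree to their mirror images.
\end{itemize}
The loop has maximum degree three and
\begin{equation}\label{size}
n=q^2\ell+\ell+3q-3
\end{equation}
vertices. It has $q$ directed cycles, one through each branch. By induction on the depth of the trees, every simple path between the two roots that avoids the neck is directed. Hence every other simple cycle avoids the neck.

Group the vertices, and likewise the edges, into cyclically ordered \emph{layers} according to their directed distance from the start of the neck. Let $m_e$ be the number of edges in the layer of $e$. Along each directed cycle,
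\[
\varrho:=\sum 1/m_e=2\ell+2-2/q\le3\ell .
\]
For $c>0$ put $\mathbf c_e=c/m_e$. We only use the leaves
\begin{equation}\label{leaf}
\eta=-\mathbf c+B^Tz .
\end{equation}
The potential $z$ is determined up to an additive constant.

Number the vertices of each branch $0,\dots,q\ell$. We mark $q^2\ell/8$ branch vertices as \emph{ports}, in one of two ways. In a \emph{driver}, the ports have numbers in $(3q\ell/4,7q\ell/8]$. In a \emph{brake}, they have numbers in $(q\ell/8,q\ell/4]$. Let $z_P$ and $\bar z$ be the means of $z$ over the ports and over all vertices. The \emph{offset} is
\[
\Delta=\begin{cases}z_P-\bar z&\text{in a driver},\\ \bar z-z_P&\text{in a brake}.\end{cases}
\]
It is an affine function of $\eta$.

\begin{lemma}\label{loops}
For every $b\in(0,1/2]$ there are $c>0$ and $a\in(0,b)$ with the following property. Let $a_0\in(0,a)$ and $\ell\ge2k+3$, and let $q$ be large enough. Then the equilibria of $\mathcal L(\ell,q)$ of the form (\ref{leaf}) with $\alpha\in[a_0,2]$ form a compact set. At each of them, for a driver as well as a brake,

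(i) every branch edge has demand in $[0,3c/q]$;

(ii) $0\le\Delta\le c\ell$;

(iii) $\Delta=0$ if $\alpha\ge b$, and $\Delta\ge c\ell/16$ if $\alpha\le a$.
\end{lemma}

\begin{proof}
\emph{Choice of $c$ and $a$.} Take $c$ with $(2k+3)c<\phi(b)$. Consider the network consisting of a directed path with $2k+3$ unit edges, and let $\Phi(x,\mu)$ be the flow on its middle edge. At $x=0$ we have $Bf\ge0$ and $\one^TBf=0$. So $Bf=0$, which on a path forces $f=0$. By uniform continuity on compact sets there is $a\in(0,b)$ such that
\begin{equation}\label{thin}
\Phi(\alpha\one,\mu)\le c/2\quad\text{if }\alpha\le a,\ 0\le\mu\le6c(2k+3)\one .
\end{equation}

\emph{Signs.} At an equilibrium of the loop, $\mu=\mathbf c-B^Tz$ and $Bf=0$. Decompose $f$ by (F1). Along each cycle of the decomposition the signed sum of $\mu$ is positive, and it equals the signed sum of $\mathbf c$. The latter vanishes on a cycle that avoids the neck, since $\mathbf c_e$ depends only on the layer. So only the directed cycles occur, and they are traversed forwards. Thus $f\ge0$, and (T1) gives $\mu\ge f\ge0$.

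On each directed cycle,
\begin{equation}\label{cyc}
\sum\mu_e=c\varrho\le3c\ell .
\end{equation}
Hence the equilibria form a bounded set, which is closed by continuity. Let $f_j$ be the flow in branch $j$ and let $f_0=\sum_{j=1}^qf_j$ be the flow in the neck. A branch has $q\ell$ edges, so (\ref{cyc}) gives $f_j\le3c/q$.

Let $e$ be a branch edge and $q\ge2^{k+1}$. Each edge of $N_k(e)$ lies on at most $2^k$ directed cycles. The total flow in $N_k(e)$ is therefore at most $2^{2k+3}\cdot3c/q$, which is below $\phi(a_0)$ for large $q$. By (T2) no branch edge is throttled. This proves (i).

\emph{The flow in the neck.} Every layer carries total flow $f_0$. Averaging (\ref{cyc}) over the $q$ directed cycles and using $\mu\ge f$ gives $c\varrho\ge f_0\varrho$. So $f_0\le c$, with equality if no edge is throttled. Any $N_k(e)$ meets at most $2k+3$ layers of edges, and so carries total flow less than $\phi(b)$. By (T2),
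\begin{equation}\label{high}
f_0=c\quad\text{if }\alpha\ge b .
\end{equation}
The neck contains at least $\ell/(4k+6)$ disjoint blocks of $2k+3$ consecutive edges. By (\ref{cyc}), one of them has total demand at most $6c(2k+3)$. This block is the $k$-neighborhood of its middle edge. Locality and (\ref{thin}) give
\begin{equation}\label{low}
f_0\le c/2\quad\text{if }\alpha\le a .
\end{equation}

\emph{The offset.} All vertices in a layer have the same in-degree and the same out-degree. So, across the layer of $e$, the layer mean of $z$ increases by
\[
\frac1{m_e}\Big(c-\sum_{e'\text{ in the layer}}\mu_{e'}\Big)\le\frac{c-f_0}{m_e},
\]
with equality along the branches. Put $D=\ell(c-f_0)$, and let $z_{\rm br}$ be the mean of $z$ over the branch vertices. The equality shows that $z_P-z_{\rm br}$ in a driver, and $z_{\rm br}-z_P$ in a brake, lie in $[D/4,3D/8]$.

Going forwards around the loop from either layer, the inequality shows that any two layer means differ by at most $3D$. The $\ell+2q-3$ vertices outside the branches form a fraction at most $1/q$ of all vertices. Hence $|\bar z-z_{\rm br}|\le3D/q\le D/8$, and $D/8\le\Delta\le D/2$. Together with $0\le f_0\le c$, (\ref{high}) and (\ref{low}), this proves (ii) and (iii).
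\end{proof}

The lemma holds at all equilibria, so their uniqueness is not needed. We also need that a balanced network stays near its equilibria when it is filled or drained slowly. This is a version for sets of a familiar property of slowly varying systems \cite{Khalil}.

\begin{lemma}\label{track}
Let a continuous rule balance a network. Fix $\eta_0$ and a compact interval $\mathcal I\subset(0,\infty)$. Suppose that the equilibria in the leaves $\mathcal S(\alpha,\eta_0)$, $\alpha\in\mathcal I$, form a compact set $\mathcal K$. Add an input $d(t)$ to $\dot x$ in (\ref{sys}). For every $\delta>0$ there is $\iota\in(0,\delta)$ such that the following holds. A solution with $x\ge0$ and $\eta\in\eta_0+\im B^T$ that starts within $\iota$ of $\mathcal K$ stays at distance less than $\delta$ from $\mathcal K$, as long as $|d|\le\iota$ and the mean storage lies in $\mathcal I$.
\end{lemma}

\begin{proof}
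Otherwise there are counterexamples with $\iota\to0$. Shift time so that each first reaches distance $\delta$ at time $0$. They are uniformly bounded and uniformly Lipschitz up to that time. A subsequence converges to a bounded solution $\gamma$ of (\ref{sys}), in a single leaf with $\alpha\in\mathcal I$, such that $\gamma(0)$ has distance $\delta$ from $\mathcal K$.

Either $\gamma$ starts in $\mathcal E_{\rm tot}$ at a finite time, or it is defined on $(-\infty,0]$. In the second case a subsequence of the translates $\gamma(\cdot-j)$ converges to a solution on $\mathbb R$, and that solution tends to $\mathcal E_{\rm tot}$. So in both cases $\gamma$ comes arbitrarily close to $\mathcal E_{\rm tot}$ at times $t\le0$. Stability forces $\gamma(0)\in\mathcal E_{\rm tot}\subset\mathcal K$, a contradiction.
\end{proof}

\section{Stability analysis}\label{analysis}

\subsection{No finite radius suffices}

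\begin{theorem}\label{lower}
For every $r>0$, every continuous, local and transparent rule fails to balance some network of maximum degree three. More precisely, one of the following holds.

(i) The rule does not balance some loop $\mathcal L(\ell,q)$.

(ii) There is a network of maximum degree three, made of two loops joined by edges of a common small weight, and a nonempty relatively open subset of a leaf with $\alpha=1$, with the following property. Along every solution starting in this subset, the mean storage of the first loop is above $3/2$ at arbitrarily large times and below $1/2$ at arbitrarily large times.
\end{theorem}

\begin{proof}
Suppose that the rule balances all loops. We couple a driver to a brake and trap the amplitude of the slow exchange between them, as in the averaging analysis of the van der Pol oscillator \cite{Khalil}.

\emph{Step 1: the network.} Let $c_1,a_1$ be given by Lemma \ref{loops} for $b=1/2$, and let $c_2,a_2$ be given for $b=a_1/4$. Put
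\[
a_0=a_2/4,\qquad A_i=1-a_i/2 .
\]
Then $3/4<A_1<A_2<1$. Let $\theta_i>0$ be the measure of the set of $s\in[0,2\pi]$ with $A_i\cos s\ge1-3a_i/4$. Choose $\ell_1\ge2k+3$, and then $\ell_2=4^j\ell_1$ with $j\in\mathbb N$, such that
\begin{equation}\label{lengths}
\frac{\theta_1c_1\ell_1}{32}>6\pi r+1,\qquad \frac{\theta_2c_2\ell_2}{32}>2\pi c_1\ell_1+1 .
\end{equation}
Take a driver $\mathcal L(\ell_1,q_1)$ with $c=c_1$ and a brake $\mathcal L(\ell_2,q_2)$ with $c=c_2$, where $q_1=2^jq_2$. They have the same number $P$ of ports. By (\ref{size}), the ratio $\nu=n_1/n_2$ of their sizes tends to $1$ as $q_2\to\infty$. Fix $q_2$ so large that Lemma \ref{loops} applies to both loops with this $a_0$, that $|\nu-1|\le a_2/8$, and that
\begin{equation}\label{wide}
\frac{q_i\ell_i}8>2k+4,\qquad 2^{k+3}\,\frac{3c_i}{q_i}<\frac{\phi(a_0/2)}2
\end{equation}
for $i=1,2$. Let $\mathcal K_1,\mathcal K_2$ be the compact sets of equilibria from Lemma \ref{loops}.

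Match the ports of the driver to those of the brake by $P$ \emph{links} of weight $\varepsilon$, directed towards the brake. All degrees remain at most three. We use the leaf (\ref{leaf}) of this network with $\mathbf c=0$ on the links and $\alpha=1$, and we let $\dot z=x$. The mean storages of the two loops can be written as $1+u$ and $1-\nu u$. With $\bar z_i$ the mean of $z$ over loop $i$, put
\[
\omega^2=\frac{\varepsilon P(1+\nu)}{n_1},\qquad y=\frac{\omega(\bar z_1-\bar z_2)}{1+\nu},
\]
and $A=\sqrt{u^2+y^2}$.

We will take $\delta$ small, then $\iota$ as in Lemma \ref{track} for both loops with $\mathcal I=[a_0,2]$, and then $\varepsilon$ small. Constants in $O(\cdot)$ do not depend on $\delta$ or $\varepsilon$.

Consider the initial states with $A_1<A<A_2$ in which each loop is at distance less than $\iota$ from $\mathcal K_i$. They form a relatively open set. It is nonempty: put both loops at equilibria with $\alpha=1$, and adjust $y$ by adding a constant to $z$ on the driver. For a solution starting in this set, let $T$ be the first time at which a loop has distance $\delta$ from $\mathcal K_i$, or $A$ reaches an endpoint of
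\begin{equation}\label{band}
[A_1-a_2/16,\ A_2+a_2/16].
\end{equation}
We show that $T=\infty$. The estimates below hold up to and including time $T$.

\emph{Step 2: the loops stay near equilibrium.} Both $|u|$ and $\nu|u|$ are at most $1-5a_2/16$, so both mean storages lie in $\mathcal I$. For small $\delta$ all storages are at least $a_0/2$. Within loop $i$, the potential differs from $\bar z_i$ by $O(1)$. So the demand on a link is $\varepsilon(\bar z_1-\bar z_2+O(1))=O(\omega)$.

Suppose that $N_k(e)$ contains a link. By the first inequality in (\ref{wide}), it consists of links and branch edges. By Lemma \ref{loops}(i) and the second inequality, the absolute demands on it sum to less than $\phi(a_0/2)$ when $\delta$ and $\varepsilon$ are small. By (T2), $e$ is not throttled. If $e$ belongs to a loop, the same argument shows that it is not throttled in the isolated loop at the same state. Every other edge has the same $k$-neighborhood as in its isolated loop.

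Hence the links are not throttled, and each loop obeys its own equations (\ref{sys}) with an input of size $O(\omega)$. For small $\varepsilon$, Lemma \ref{track} shows that neither loop reaches distance $\delta$ from $\mathcal K_i$.

\emph{Step 3: the slow oscillator.} Let $\Delta_i$ be the offset of loop $i$, and let $x_{P,i}$ be the mean storage of its ports. The total flow on the links is $\varepsilon P(\bar z_1-\bar z_2+h)$, where
\[
h=\Delta_1+\Delta_2+r(x_{P,1}-x_{P,2})=O(1).
\]
In the time $\tau=\omega t$ we obtain the exact equations
\begin{equation}\label{osc}
u'=-y-\frac{\omega h}{1+\nu},\quad y'=u,\quad (A^2)'=-\frac{2\omega uh}{1+\nu}.
\end{equation}
So $A'=O(\omega)$, and on any interval $[\tau_0,\tau_0+2\pi]$
\begin{equation}\label{cosine}
u=A(\tau_0)\cos(\tau+\text{const})+O(\omega).
\end{equation}
At each time choose a point of $\mathcal K_i$ within $\delta$ of the state of loop $i$, with level $\alpha_i^*$ and offset $\Delta_i^*$. Then $\alpha_1^*=1+u+O(\delta)$ and $\alpha_2^*=1-\nu u+O(\delta)$, and
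\[
-uh=-u\Delta_1^*-u\Delta_2^*-r(1+\nu)u^2+O(\delta).
\]
By Lemma \ref{loops}(iii), $\Delta_1^*\ne0$ implies $u<0$, and $\Delta_2^*\ne0$ implies $u>0$. With Lemma \ref{loops}(ii) this gives
\[
0\le-u\Delta_1^*\le c_1\ell_1,\qquad -u\Delta_2^*\le0 .
\]

\emph{Step 4: trapping the amplitude.} Let $\tau_0+2\pi\le\omega T$, and let $\delta$ and $\varepsilon$ be small.

Suppose that $A(\tau_0)=A_1$. During the next period, (\ref{cosine}) gives $\alpha_2^*\ge a_1/2-a_2/8-O(\delta+\omega)>a_1/4$, so $\Delta_2^*=0$. On a set of measure $\theta_1$ we have $u\le-1+3a_1/4+O(\omega)$. There $\alpha_1^*\le a_1$ and $-u\ge1/2$, so $-u\Delta_1^*\ge c_1\ell_1/32$. Since $(1+\nu)u^2\le3$, (\ref{lengths}) gives
\[
\int_{\tau_0}^{\tau_0+2\pi}\!\!-uh\,d\tau\ge\frac{\theta_1c_1\ell_1}{32}-6\pi r-O(\delta)>0 .
\]
By (\ref{osc}), $A(\tau_0+2\pi)>A_1$.

Suppose instead that $A(\tau_0)=A_2$. On a set of measure $\theta_2$ we have $u\ge1-3a_2/4-O(\omega)$. There $\alpha_2^*\le7a_2/8+O(\delta+\omega)\le a_2$ and $u\ge1/2$. Hence
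\[
\int_{\tau_0}^{\tau_0+2\pi}\!\!-uh\,d\tau\le2\pi c_1\ell_1-\frac{\theta_2c_2\ell_2}{32}+O(\delta)<0,
\]
and $A(\tau_0+2\pi)<A_2$.

Now assume that $A$ reaches the lower endpoint of (\ref{band}) at time $T$. Let $\tau_0$ be the last earlier time with $A=A_1$. Since $A'=O(\omega)$, we have $\tau_0+2\pi<\omega T$. Then $A(\tau_0+2\pi)>A_1$ contradicts the choice of $\tau_0$. The upper endpoint is excluded in the same way. With Step 2 we get $T=\infty$.

Thus $A>0.7$ for all time. By (\ref{cosine}), $u$ exceeds $1/2$ and falls below $-1/2$ in every period. This proves (ii).
\end{proof}

In particular, the rule of Example \ref{rounds} fails for every $K$ and every fixed number of rounds.

\subsection{Valve laws}

\begin{theorem}\label{product}
Let $r>0$ and let $F$ be a valve law as in Definition \ref{valve}. Its rule balances every network if and only if
\[
F(s,v)=\sigma(s)\psi(v)
\]
for some functions $\sigma,\psi$. If $F$ is not of this form, there are a network with unit weights and a nonempty open set of initial states, almost every one of which fails to reach consensus.
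\end{theorem}

\begin{proof}
\emph{Sufficiency.} We may take $\sigma=F(\cdot,1)$ and $\psi=F(1,\cdot)/F(1,1)$, and we extend $\psi$ to an odd function. On a leaf with $\alpha>0$, let $G$ solve $G''=1/\sigma$ with $G(\alpha)=G'(\alpha)=0$, and put
\[
V=\sum_iG(x_i)+\sum_e\int_0^{\eta_e}\psi(w_es)\,ds .
\]
Here $G(0)$ is defined as a limit and may be infinite. The function $V$ is convex and has compact sublevel sets in the leaf. Its minimizers are given by $x=\alpha\one$ and $B\psi(W\eta)=0$, so they are exactly the points of $\mathcal E_{\rm tot}$.

Let $x>0$. Since $\sigma$ is nondecreasing and is evaluated at the source,
\[
f_e\int_{x_{e^-}}^{x_{e^+}}\frac{ds}{\sigma(s)}\le\psi(\mu_e)\zeta_e ,
\]
with equality only if $\mu_e=0$ or $\sigma(x_{e^-})=\sigma(x_{e^+})$. This is the usual entropy estimate for upwind fluxes \cite{EGH}. It gives
\begin{equation}\label{vdot}
\dot V\le\sum_e\zeta_e\big[\psi(w_e\eta_e)-\psi(w_e\eta_e+rw_e\zeta_e)\big]\le0 .
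\end{equation}
So $\mathcal E_{\rm tot}$ is stable. We prove attraction by induction on $n$, the case $n=1$ being trivial.

First, every solution eventually has $x>0$. A positive storage stays positive, because $\sigma$ is locally Lipschitz and $\sigma(0)=0$. Suppose that the set $Z$ of permanently empty vertices is nonempty. No flow leaves a vertex of $Z$, so none enters one. The components of the complement of $Z$ then evolve as smaller networks, and by induction they converge to positive levels. The integrator of an edge between $Z$ and its complement therefore diverges, and eventually drives a nonzero flow into $Z$. This is a contradiction.

Second, a solution with $x>0$ and $V$ constant for all $t\ge0$ is an equilibrium. Equality in (\ref{vdot}) makes $\psi$ constant between $w_e\eta_e$ and $w_e\eta_e+rw_e\zeta_e$. Since $\dot\eta_e=\zeta_e$ and $\psi$ is locally Lipschitz, the function $\psi(w_e\eta_e)=-\psi(\mu_e)$ has zero right derivative in $t$, and so is constant. If this constant is zero, then $\eta_e=\mu_e=0$ and so $\zeta_e=0$. If it is not, then $\sigma(x_{e^-})=\sigma(x_{e^+})$. Hence all $\sigma(x_i)$ are equal, and they equal $\sigma(\alpha)$ because $\min x_i\le\alpha\le\max x_i$. So $f$ is constant. Boundedness of $x$ gives $Bf=0$, and then boundedness of $\eta$ gives $\zeta=0$.

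Now take any solution. Eventually $V$ is finite and nonincreasing along it. Its limit set is therefore compact and invariant, and $V$ is constant on that set. By the two observations, the limit set contains an equilibrium. Hence $V$ tends to its minimum, and the solution tends to $\mathcal E_{\rm tot}$.

\emph{Necessity.} Suppose that $F$ is not a product. Let $\Omega\subset(0,\infty)^2$ be an open set of full measure on which $F$ is $C^1$. For almost every $\alpha$, the section $\Omega_\alpha=\{v\mid(\alpha,v)\in\Omega\}$ has full measure. Suppose that $\partial_s\log F(\alpha,\cdot)$ were constant on all these sections. Then, for almost all $v,v'$, the locally Lipschitz function $\log F(\cdot,v)-\log F(\cdot,v')$ would be constant, and by continuity $F$ would be a product. So we can fix such an $\alpha$ for which $\partial_s\log F(\alpha,\cdot)$ is not constant.

Since $F(\alpha,0)=0<F(\alpha,1)$, there is $v_2\in\Omega_\alpha$ with $\partial_vF(\alpha,v_2)>0$. Pick $v_1\in\Omega_\alpha$ at which $\partial_s\log F$ has a different value. After moving $v_2$ slightly, there are positive integers $m_1,m_2$ with $m_1F(\alpha,v_1)=m_2F(\alpha,v_2)$. Put
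\[
\kappa_i=m_i\partial_sF(\alpha,v_i),\qquad g=\sum_{i=1}^2m_i\partial_vF(\alpha,v_i)>0 .
\]
Then $\kappa_1\ne\kappa_2$, and after relabeling $\kappa:=\kappa_1-\kappa_2>0$.

Take vertices $-\ell,\dots,\ell$. Join consecutive vertices by $m_1$ unit edges pointing away from $0$ and $m_2$ unit edges pointing towards $0$. Let $\eta_0$ equal $-v_1$ on the former and $-v_2$ on the latter. Then $(\alpha\one,\eta_0)$ is an equilibrium, and the vector field is $C^1$ near it. On its leaf write $\eta=\eta_0+B^Tz$ with $\dot z=\tilde x$, and put $p=z+r\tilde x$. For $0\le j<\ell$, the linearized net flow from $j$ to $j+1$ is
\[
J_j=\kappa_1\tilde x_j-\kappa_2\tilde x_{j+1}+g(p_j-p_{j+1}).
\]

We look for a mode proportional to $e^{\lambda t}$ with $\tilde x_{-j}=-\tilde x_j$. It has $p=(r+1/\lambda)\tilde x$, and the balance at vertex $0$ holds by symmetry. The other balances read $\lambda\tilde x_{j+1}=J_j-J_{j+1}$ with $J_\ell=0$. Solving for the next pair gives $(\tilde x_{j+1},J_{j+1})^T=Q(\lambda)(\tilde x_j,J_j)^T$, where $Q$ is analytic near $0$ and
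\[
Q(\lambda)=I+\lambda M+O(\lambda^2),\qquad M=\begin{bmatrix}\kappa/g&-1/g\\-1&0\end{bmatrix}.
\]
Since $\tilde x_0=0$, every small $\lambda\ne0$ with $(Q(\lambda)^\ell)_{22}=0$ is an eigenvalue.

The eigenvalues of $M$ are the roots $\beta_\pm$ of $g\beta^2-\kappa\beta-1$. They satisfy $\beta_+>-\beta_->0$. As $\ell\to\infty$, locally uniformly in $\Lambda\in\mathbb C$,
\[
\big(Q(\Lambda/\ell)^\ell\big)_{22}\to(e^{\Lambda M})_{22}=\frac{\beta_+e^{\Lambda\beta_-}-\beta_-e^{\Lambda\beta_+}}{\beta_+-\beta_-}.
\]
The limit is not identically zero, and it vanishes at
\begin{equation}\label{root}
\Lambda_*=\frac{\log|\beta_+/\beta_-|+\mathrm i\pi}{\beta_+-\beta_-},
\end{equation}
which has positive real part. By Hurwitz's theorem there is an eigenvalue $\Lambda_*/\ell+o(1/\ell)$. Fix $\ell$ so large that its real part is positive. The flow maps are locally bi-Lipschitz, so by (F3) the states converging to this equilibrium form a null subset of the leaf.

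It remains to show that consensus implies convergence to this equilibrium. Let $x(t)\to\alpha\one$, and let $J_j$ now denote the nonlinear net flow. The integral $\int_t^{t+1}J_j$ is the change of the total storage beyond vertex $j$, so it tends to zero. Moreover, $J_j$ is a continuous function of $x$ and $z_j-z_{j+1}$, and is nondecreasing in the latter. At $x=\alpha\one$ it vanishes only for $z_j=z_{j+1}$, because $g>0$. Since the time derivative of $z_j-z_{j+1}$ tends to zero, it follows that $z_j-z_{j+1}\to0$. The same holds on the negative side, so $\eta\to\eta_0$.

By the implicit function theorem, each nearby leaf has a nearby equilibrium. It is again unstable, and each net flow again has positive slope there. The argument therefore applies to these leaves, and Fubini's theorem completes the proof.
\end{proof}

\begin{exmp}[Hydraulic network continued]
The law $F(s,v)=\min\{s,1\}\,v$ balances every network. It is not transparent, since it reduces every demand at levels below one. The law $F(s,v)=\min\{s,v\}$ is transparent but is not a product. For it we can take $\alpha=1$, $v_1=2$, $v_2=1/2$, $m_1=1$ and $m_2=2$. Then $\beta_+=1$ and $\beta_-=-1/2$. Whatever the value of $r$, (\ref{root}) gives the unstable eigenvalue $\frac2{3\ell}(\log2+\mathrm i\pi)+o(1/\ell)$.
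\end{exmp}

The positive part of Theorem \ref{product} does not extend to constant in/outflows.

\begin{corollary}
For every $r>0$ and every valve law there are a network with unit weights and a constant input $d$ with $\one^Td=0$, added to $\dot x$, for which some equilibrium with $x=\alpha\one>0$ is unstable.
\end{corollary}

\begin{proof}
If $F$ is not a product, take $d=0$ and the equilibrium above. If it is, both partial derivatives are positive on a set of positive measure, hence at some $(\alpha,v_1)\in\Omega$. Use the network above with $m_1=1$ and $m_2=0$. Add the inflow $2F(\alpha,v_1)$ at vertex $0$ and the outflow $F(\alpha,v_1)$ at each of $\pm\ell$. Then $\kappa,g>0$, and the eigenvalue computation is unchanged.
\end{proof}

\subsection{A continuous transparent rule without locality}

\begin{theorem}\label{global}
The barrier rule (\ref{qp}) is transparent, and it is Lipschitz on each network. If $Kr\ge1$, it balances every network. In that case every solution with $\alpha>0$ converges to $(\alpha\one,\bar\eta)$, and throttling stops after a finite time.
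\end{theorem}

\begin{proof}
The bounds on $f_e$ in (\ref{qp}) are Lipschitz in $(x,\mu)$, so the rule is Lipschitz by (F2).

Put $\xi=Bf+Kx\ge0$. If $e$ is throttled, then $\xi$ vanishes at its source. Otherwise, moving $f_e$ slightly towards $\mu_e$ would keep feasibility and lower the cost. So the source $i$ of a throttled edge has net outflow $Kx_i$, which gives (T2) with $k=0$ and $\phi(s)=Ks$. Property (T1) follows from $|f_e|\ge|\underline f_e|$.

The same observation gives $\xi^TB(f-\mu)\le0$. We have $B(f-\mu)=\dot x+BW(\tilde\eta+r\zeta)$, and this vector is orthogonal to $\one$. Therefore
\begin{equation}\label{popov}
(\dot x+K\tilde x)^T\dot x+(\dot\zeta+K\zeta)^TW(\tilde\eta+r\zeta)\le0 .
\end{equation}
The barrier inequality thus supplies a Popov multiplier \cite{Khalil}. Write $\tilde\eta+r\zeta=\frac1K(\zeta+K\tilde\eta)+(r-\frac1K)\zeta$, and put
\[
V=\frac K2|\tilde x|^2+\frac1{2K}|\zeta+K\tilde\eta|_W^2+\frac{Kr-1}{2K}|\zeta|_W^2 .
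\]
Then (\ref{popov}) becomes
\[
\dot V\le-|\dot x|^2-(Kr-1)|\zeta|_W^2 .
\]
For $Kr\ge1$, $V$ is a positive definite quadratic form in $(\tilde x,\tilde\eta)$. This gives stability and boundedness.

On a bounded solution with $V$ constant, $x$ is constant. Boundedness of $\eta$ then gives $\zeta=0$. Hence $\xi=K\alpha\one>0$, no edge is throttled, $B\mu=0$ and $\eta=\bar\eta$. LaSalle's principle gives convergence to $(\alpha\one,\bar\eta)$. Near this point $f=\mu$ is feasible in (\ref{qp}), so throttling stops.
\end{proof}

\section{CONCLUSIONS}\label{concl}

For the system (\ref{sys}), no memoryless choice of flow constraints that balances all networks is at once continuous, local and transparent. Each pair of these properties is attained, by the relay rule, a product valve law and the barrier rule respectively. Among valve laws, the products are the only ones that balance all networks.

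The negative results have limits. The counterexamples without in/outflows use initial integrator states with nonzero circulation, as the theorem of \cite{WS14} permits. They say nothing about the initialization $\eta(0)=0$. Theorem \ref{lower} uses links of small weight, and its first alternative may be a failure of stability rather than of convergence. For valve laws, Theorem \ref{product} removes both of these restrictions. We do not know whether they can be removed for general local rules.

\end{document}
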